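# Exact Antithetic Transformations of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Summary:** Let $P$ be the uniform distribution on a convex body in $R^d$, or any probability measure on it which is doubling for the Dubiner metric. Let $m_t$ be the largest value taken by a polynomial density of degree $\le t$ w.r.t. $P$. If $n$ random variables with distribution $P$ give a constant sum to every polynomial of degree $\le t$, then $n\ge m_t$. We prove that such variables exist for all $n\ge Cm_t$, where $C$ depends only on $d$ and the doubling constant. They can be taken as the orbit of a single random point under a measure preserving map of period $n$. The same method partitions almost all of the sphere $S^d$ into $t$-designs of any given size $n\ge C_dt^d$. If additional randomness is allowed and $C$ depends also on $\varepsilon$, the sample mean of every square integrable function has at most $1+\varepsilon$ times the variance of independent sampling with the best polynomial control variate of degree $\le t$.

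## 1. Introduction

The method of antithetic variates estimates $\int f\,dP$ by the mean of $f(X_1),\dots,f(X_n)$, where the $X_i$ have distribution $P$ and are made dependent on purpose. For a finite-dimensional space $V$ of integrands the most one can ask is variance zero:

$$\sum_{i=1}^n v(X_i)=n\int v\,dP\quad\text{a.s., for all } v\in V. \tag{1}$$

In the original form of the method the $X_i$ are also one-to-one functions of a single random variable. We call $T$ an *exact antithetic transformation of order $n$* for $(P,V)$ if $T$ is a $P$-preserving Borel bijection of a Borel set of measure one, and every orbit consists of exactly $n$ points which satisfy the equations in (1). The model is $x\mapsto 1-x$ on $[0,1]$. The problem is to find the $n$ for which such a transformation exists.

Gaffke and Rüschendorf [12] characterized constant sums by duality, and solved (1) for the uniform distribution on $[0,1]$, linear functions and all $n\ge2$. This was the beginning of the theory of complete mixability (cf. [22]). In their case a transformation of order $n$ is obtained by shifting digits [9]. In general, the antithetic variates theorem [17], [18] says only that one-to-one functions come arbitrarily close to the minimal variance (cf. [4] for periodic maps). The minimum need not be attained by functions, even if $P$ has a density [13].

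If $V$ consists of polynomials, each realization of (1) is a quadrature formula with equal weights. The least size of a *single* such formula is known up to constant factors for the interval (Bernstein, cf. [14]), for the sphere [2], and for doubling weights on spheres, balls and simplices [5]. Random formulas with prescribed marginals go back to Haber [16]. On the sphere a random rotation produces the right marginals, but it gives no partition, and it has no analogue on an interval. For arbitrary bounded functions Ercan [11] obtains exact marginals, errors of order $1/n$ in the sample means, and a variance bound with an absolute constant. He also uses local formulas which are exact for a fixed degree.

In section two we solve (1) under an assumption on nested partitions, first by nearly uncorrelated variables and then by an exact antithetic transformation. Two groups of variables alternately correct each other's rounding errors, and the digits of each variable are made to record the history of all the others.

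In section three we verify the assumption for polynomials and doubling measures on an arbitrary convex body. There an elementary necessary condition on $n$ turns out to be sufficient up to a constant factor. We also treat doubling measures and spaces with a Bernstein inequality on compact connected manifolds. Our constants are large, and their best values remain open.

## 2. An Existence Theorem

Let $\mathfrak X$ be a compact metric space and $P$ an atomless Borel probability measure on it. Let $V\subset C(\mathfrak X)$ be a finite-dimensional space containing the constants, with a seminorm $\|\cdot\|$. We write $\mu f:=\int f\,d\mu$ and $P_Q:=P(\cdot\mid Q)$. By $\operatorname{dist}(f,V)$ we mean the distance in $L^2(P)$.

Let $\mathfrak D_0,\mathfrak D_1,\dots$ be finite Borel partitions of $\mathfrak X$, each refining the preceding one, with mesh tending to zero. Their members of positive measure are called *cells*. The *children* of $Q\in\mathfrak D_k$ are the cells of $\mathfrak D_{k+1}$ contained in $Q$. Some cells of $\mathfrak D_0$ are designated as *regular*. We speak of a *cell structure with constant* $A\ge1$ if the following conditions hold.

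**(A1)** $|v(x)-v(y)|\le A2^{-k}\|v\|$ for $v\in V$ and $x,y$ in the same cell of $\mathfrak D_k$.

**(A2)** If a cell $Q$ lies in a regular cell, then $P_Q(R)\ge1/A$ for each child $R$ of $Q$.

**(A3)** For each $v\in V$ there is a regular cell $G$ such that, for all $k$, every cell $Q\in\mathfrak D_k$ in $G$ has a child $R$ with $|P_Rv-P_Qv|\ge2^{-k}\|v\|/A$.

**(A4)** Call $Q,R\in\mathfrak D_0$ neighbours if $|P_Qv-P_Rv|\le A\|v\|$ for all $v\in V$. The regular cells form a connected graph, and each cell of $\mathfrak D_0$ has a regular neighbour.

**Theorem 1:** *For $A\ge1$ and $\varepsilon>0$ there is a constant $C(A,\varepsilon)$ with the following property. Let a cell structure with constant $A$ be given, and let*

$$nP(G)\ge C(A,\varepsilon)\quad\text{for all regular cells } G. \tag{2}$$

*Then there are random variables $X_1,\dots,X_n$, each with distribution $P$, such that*

$$\operatorname{Var}\Big(\frac1n\sum_{i=1}^nf(X_i)\Big)\le\frac{1+\varepsilon}{n}\operatorname{dist}(f,V)^2\quad\text{for all } f\in L^2(P). \tag{3}$$

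*In particular* (1) *holds.*

The proof uses the solution of the Komlós problem by Guo, Fang and Lu [15], in the form of Karingula and Lovett [19], Th. 1.2: *If the columns of a real matrix $M$ have Euclidean norm at most $1$, then $\|M\sigma\|_\infty\le36$ for some vector $\sigma$ of signs.* We need the following consequence. Inequalities between symmetric matrices refer to the semidefinite order.

**Lemma 2:** *For each $\gamma>1$ there is a constant $K$ with the following property. Let $p_1,\dots,p_N$ be probability measures on finite sets. Let $g_1,\dots,g_N$ map these sets into some $R^m$, with ranges of Euclidean diameter at most $1$. Then there are random variables $Y_i$ with distributions $p_i$ such that $W:=\sum_i(g_i(Y_i)-Eg_i(Y_i))$ satisfies*

$$\|W\|_\infty\le K,\qquad\operatorname{Cov}W\le K^2I,$$

*and such that $\operatorname{Var}\sum_if_i(Y_i)\le\gamma\sum_i\operatorname{Var}f_i(Y_i)$ for all real functions $f_i$.*

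Proof: Call $(K,\delta)$ *admissible* if for every matrix $M$ with columns of norm at most $1$ there is a random sign vector $\sigma$ with

$$E\sigma=0,\quad\|M\sigma\|_\infty\le K,\quad\operatorname{Cov}(M\sigma)\le K^2I,\quad\operatorname{Cov}\sigma\le(1+\delta)I.$$

The halving in b) below is a standard device (cf. [20], [11]). For the use of Fisher information as in c), cf. [21].

a) *The pair $(72,72^2)$ is admissible.* Let $M'$ consist of the rows of $I$ and of $M$. Let $H=O^{\mathsf T}\Lambda O$ be positive semidefinite with trace $1$, where $O$ is orthogonal and $\Lambda$ is diagonal. The matrix formed by the rows of $M'$ and $OM'$ has columns of norm at most $2$. Hence some sign vector satisfies $\|M'\sigma\|_\infty\le72$ and $\|OM'\sigma\|_\infty\le72$. The second inequality gives $\langle HM'\sigma,M'\sigma\rangle\le72^2$. By the minimax theorem there is a distribution on the sign vectors with $\|M'\sigma\|_\infty\le72$ for which $E(M'\sigma)(M'\sigma)^{\mathsf T}\le72^2I$. Multiplication by an independent fair sign gives $E\sigma=0$.

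b) *If $(K,\delta)$ is admissible, the assertion holds with this $K$ and $\gamma=(1+\delta)(1+4\sqrt\delta)$.* By compactness we may assume that each $p_i$ is the empirical measure of a list of length $2^s$. We also assume $p_if_i=0$.

For $j=s,\dots,1$ we halve all lists, whose current length is $2^j$. Divide the $i$-th list into pairs $(y,y')$. Take all vectors $g_i(y)-g_i(y')$, for all $i$, as the columns of $M$, and retain $y$ or $y'$ according to the corresponding entry of $\sigma$. The empirical measures form martingales, so the last surviving entry $Y_i$ has distribution $p_i$. The sum of the means of the $g_i$ changes by $2^{-j}M\sigma$. This gives both bounds for $W$.

Let $d_{ij}$ be the change of the mean of $f_i$, and let $a_{ij}:=4^{-j}\sum(f_i(y)-f_i(y'))^2$, summed over the pairs of the $i$-th list. Then

$$E\Big(\sum_id_{ij}\Big)^2\le(1+\delta)\sum_iEa_{ij},\qquad Ea_{ij}\le2^{1-j}p_if_i^2,\qquad\sum_jEd_{ij}^2=p_if_i^2 .$$

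The conditional covariance matrix of the $2^{j-1}$ signs of the $i$-th list has unit diagonal and eigenvalues at most $1+\delta$. Its eigenvalues are therefore at least $1-2^{j-1}\delta$. Hence

$$Ea_{ij}-Ed_{ij}^2\le\min(2^{1-j},\delta)\,p_if_i^2\le2^{(1-j)/2}\sqrt\delta\;p_if_i^2 ,$$

and summation over $i$ and $j$ proves b).

c) *For each $\delta>0$ some pair $(K,\delta)$ is admissible.* Let $0<\kappa\le1/3$. For $x\in[-1,1]^N$ put $\Delta:=\operatorname{diag}(1-|x_i|)$, and let $a_l$ run through the rows of $I$ and $M\Delta$. Let $Z$ have the density

$$e^{-U(z)}=\text{const}\cdot e^{-\|z\|_2^2/2}\prod_l\cos^2(\kappa\langle a_l,z\rangle)$$

on the set where all $|\kappa\langle a_l,z\rangle|<\pi/2$. Then $EZ=0$, and the Hessian of $U$ is

$$U''=I+2\kappa^2\sum_l\cos^{-2}(\kappa\langle a_l,z\rangle)\,a_la_l^{\mathsf T}\ge I+2\kappa^2\Delta M^{\mathsf T}M\Delta .$$

The Brascamp–Lieb inequality $\operatorname{Cov}Z\le E(U'')^{-1}$ [3] gives $\operatorname{Cov}Z\le I$ and $\operatorname{Cov}(M\Delta Z)\le I/(2\kappa^2)$.

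For $a_l\ne0$ the variable $\kappa\langle a_l,Z\rangle$ has a density $h(s)\cos^2s$ on $(-\pi/2,\pi/2)$. Here $h$ is even and, as a marginal of a log-concave function, log-concave. Both factors decrease in $|s|$, so $\int h\cos^2\ge\frac12\int h$. This means $E\cos^{-2}(\kappa\langle a_l,Z\rangle)\le2$, and thus $E\partial_i^2U\le1+8\kappa^2$. The density of $Z$ vanishes to second order at the boundary. Partial integration therefore gives $EZ_i\partial_iU=1$ and $E(\partial_iU)^2=E\partial_i^2U$. By Schwarz' inequality,

$$EZ_i^2\ge(1+8\kappa^2)^{-1}\ge1/2. \tag{4}$$

Put $\eta:=2\kappa/\pi$. Start at $x=0$ and perform $J$ times the step $x\mapsto x+\eta\Delta Z$, with $\Delta$ and $Z$ belonging to the current $x$. This defines a martingale in $[-1,1]^N$. Its final value satisfies $\|Mx\|_\infty\le J$ and $\operatorname{Cov}(Mx)\le JI$. By (4),

$$\operatorname{Cov}x\le\eta^2\sum_{\text{steps}}E\Delta^2\le(1+8\kappa^2)\operatorname{diag}(Ex_i^2)\le(1+8\kappa^2)I .$$

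Again by (4), each step lowers $u_i:=E(1-x_i^2)$ by at least $\eta^2u_i^2/8$. At the end we have $u_i^2\le8/(J\eta^2)$.

Finally apply a) and b), conditionally on $x$, to the distributions on $\{-1,1\}$ with means $x_i$. The conditions on the joint law are closed, so it can be chosen measurably in $x$. We obtain signs with $E(\sigma\mid x)=x$ and

$$\|M(\sigma-x)\|_\infty\le144,\quad\operatorname{Cov}(M\sigma\mid x)\le144^2I,\quad\operatorname{Cov}(\sigma\mid x)\le\gamma_0\operatorname{diag}(1-x_i^2),$$

where $\gamma_0$ is an absolute constant. Hence $\operatorname{Cov}\sigma\le(1+8\kappa^2+\gamma_0\max_iu_i)I$. Choose $\kappa$ small, then $J$ large, and put $K:=J+144$. Parts b) and c) prove the lemma. ∎

Proof of Theorem 1: Choose $\gamma\in(1,1+\varepsilon)$ and the corresponding $K$. Choose an integer $r$ so large that $\theta:=4A^2/\sqrt r$ satisfies

$$K\theta\le\frac1{2A},\qquad\sqrt\gamma+K\theta\sqrt A\le\sqrt{1+\varepsilon}. \tag{5}$$

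Put $C(A,\varepsilon):=2r+5$. A *state* is an $n$-tuple $(\mu_1,\dots,\mu_n)$ of finite convex combinations of the measures $P_Q$. We construct a martingale of states with

$$\sum_i\mu_iv=nPv\quad(v\in V),\qquad E\sum_i\mu_i=nP. \tag{6}$$

Martingales with linear constraints are familiar from balanced sampling [8], where the constraints are relaxed at the end. Here they are kept through infinitely many steps.

*The initial state.* For each regular cell $G$ we give the measure $P_G$ to $2r+4$ indices. Half of them are put into *group one* and half into *group two*. What remains of $nP$ is a nonnegative combination of the $P_Q$, $Q\in\mathfrak D_0$. Its total mass is an integer, and it has mass at least $1$ on each regular cell.

Attach every other cell of $\mathfrak D_0$ to a regular neighbour, and choose a rooted spanning tree of the regular cells. We proceed from the leaves to the root. At $G$ we line up first the masses handed over by its successors, then the remaining mass of $G$ and of its attached cells. We cut off consecutive pieces of mass $1$ and hand the rest to the predecessor of $G$. This rest comes only from $G$ and its attached cells, and at the root it is zero. The pieces are the remaining $\mu_i$. Thus $\sum\mu_i=nP$, and any two cells occurring in one piece satisfy $|P_Qv-P_Rv|\le4A\|v\|$.

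*A step of level $k$.* Let $\mathcal I$ and $\mathcal J$ be disjoint sets of indices with the following properties.

- For $i\in\mathcal I$ we have $\mu_i=\sum_Qp_i(Q)P_Q$, where any two cells which occur satisfy $|P_Qv-P_Rv|\le4A2^{-k}\|v\|$ for all $v\in V$.
- For $j\in\mathcal J$ we have $\mu_j=P_{Q_j}$, where $Q_j\in\mathfrak D_k$ lies in a regular cell. Each regular cell contains $Q_j$ for at least $r$ indices $j\in\mathcal J$.

Let $Lf$ be the vector with entries $P_Rf-P_{Q_j}f$, where $j\in\mathcal J$ and $R$ is a child of $Q_j$. By (A3),

$$\|Lv\|_2\ge\sqrt r\,2^{-k}\|v\|/A\qquad(v\in V).$$

Consider a linear functional $e$ on $V$ which is bounded by a multiple of $\|\cdot\|$. It has the form $e(v)=\langle b(e),Lv\rangle$ with a unique $b(e)\in L(V)$, which depends linearly on $e$. If $|e(v)|\le4A2^{-k}\|v\|$ for all $v$, then $\|b(e)\|_2\le\theta$.

Apply Lemma 2 to the $p_i$ and to $g_i(Q):=b(P_Q-\mu_i)/\theta$, $i\in\mathcal I$. We obtain random cells $Y_i$ such that $B:=\sum_{i\in\mathcal I}b(P_{Y_i}-\mu_i)$ satisfies

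$$EB=0,\qquad\|B\|_\infty\le K\theta,\qquad\operatorname{Cov}B\le K^2\theta^2I. \tag{7}$$

We *round* $\mathcal I$ and *compensate* with $\mathcal J$ by putting

$$\mu_i':=P_{Y_i}\quad(i\in\mathcal I),\qquad\mu_j':=P_{Q_j}-\sum_RB_{j,R}\,(P_R-P_{Q_j})\quad(j\in\mathcal J).$$

The other measures stay unchanged. By (A2), $Q_j$ has at most $A$ children, and each has weight at least $1/A-2\|B\|_\infty\ge0$ under $\mu_j'$. So we have a new state, and $E\mu_i'=\mu_i$ for all $i$. For $v\in V$ rounding changes $\sum\mu_iv$ by $\langle B,Lv\rangle$, and compensation changes it by $-\langle B,Lv\rangle$. Hence (6) is preserved.

*The rounds.* At the beginning of round $k=0,1,\dots$ all $\mu_i$ are combinations of the $P_Q$, $Q\in\mathfrak D_k$, and each member of group one has a single such cell. The round consists of two steps of level $k$.

1. Round all indices outside group one to cells of $\mathfrak D_k$, and compensate with group one.
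2. Round group one to cells of $\mathfrak D_{k+1}$, and compensate with group two.

The condition on $\mathcal I$ holds in the very first step by the choice of the initial state. In every later step it follows from (A1), because each measure to be rounded is carried by one cell of $\mathfrak D_{k-1}$ or $\mathfrak D_k$.

After round $k$ the measure $\mu_i$ is carried by a cell $Q_i^k\in\mathfrak D_k$. These cells decrease in $k$, and by (6),

$$\sum_i\Pr(Q_i^k=Q)=nP(Q).$$

For a uniformly chosen index $i$, the sequence $(Q_i^k)_k$ therefore has the law of the sequence of cells containing a point with distribution $P$. Hence $\bigcap_kQ_i^k$ consists a.s. of one point $X_i$, and the distributions of the $X_i$ add up to $nP$. For continuous $f$ we have $\mu_if\to f(X_i)$, so (6) implies (1).

*The variance.* Let $f$ be continuous and put $S:=\sum_i\operatorname{Var}f(X_i)\le nPf^2$. In one step the martingale $\sum_i\mu_if$ changes by $F-\langle B,Lf\rangle$, where $F:=\sum_{i\in\mathcal I}(\mu_i'f-\mu_if)$. Each martingale $\mu_if$ has orthogonal increments. Lemma 2 therefore gives $\sum_{\text{steps}}EF^2\le\gamma S$. By (7) and (A2),

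$$E\langle B,Lf\rangle^2\le K^2\theta^2A\sum_{j\in\mathcal J}E\sum_RP_{Q_j}(R)\,(P_Rf-P_{Q_j}f)^2 .$$

An index $j$ which started with $P_G$ compensates once on each level $k$. At that moment $EP_{Q_j}=P_G$, so $Q_j$ is distributed over $\mathfrak D_k$ according to $P_G$. The expectations belonging to $j$ thus add up, over all $k$, to the variance of $f$ under $P_G$, which is $\operatorname{Var}f(X_j)$. Minkowski's inequality and (5) yield

$$\operatorname{Var}\sum_if(X_i)\le(\sqrt\gamma+K\theta\sqrt A)^2S\le(1+\varepsilon)\,nPf^2. \tag{8}$$

This extends to $L^2(P)$ by density. By (1) we may subtract any $v\in V$ from $f$, which gives (3). An independent random permutation of the indices makes all marginals equal to $P$. ∎

The next theorem shows that the additional randomness is not needed for (1).

**Theorem 3:** *Under the assumptions of Theorem 1 there is an exact antithetic transformation $T$ of order $n$ for $(P,V)$. Given a compact set $\mathfrak F\subset L^2(P)$ and $\eta>0$, one can choose $T$ so that, for $X$ with distribution $P$ and all $f\in\mathfrak F$,*

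$$\Big(\operatorname{Var}\frac1n\sum_{i=1}^nf(T^iX)\Big)^{1/2}\le\sqrt{\frac{1+\varepsilon}n}\operatorname{dist}(f,V)+\eta. \tag{9}$$

Proof: We modify the preceding construction so that the value of any one variable determines its index and the whole experiment. List the two-element sets of indices so that each occurs infinitely often. We define nonrandom integers $1\le k_1<k_2<\cdots$, where $k_1$ is arbitrary. At the beginning of round $k_m$ we perform a *recording step* for the $m$-th pair $\{i,j\}$ of the list. This step is a finite version of the purification of Dvoretzky, Wald and Wolfowitz [10].

*The recording step.* So far there are finitely many histories $\omega$ of positive probability. Let $a$ run through the pairs $(\omega,i)$ and $(\omega,j)$, and let $N$ be their number. For $a=(\omega,i)$ put $\nu_a:=\Pr(\omega)\mu_i(\omega)$, and likewise for $j$. Since $P$ is atomless and the mesh tends to zero, we can choose $k_{m+1}>k_m$ with

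$$N\dim V\cdot\max\{P(R)\mid R\in\mathfrak D_{k_{m+1}}\}\le2^{-m}.$$

Let $R$ run through those cells of $\mathfrak D_{k_{m+1}}$ which are charged by some $\nu_a$, and let $N'$ be their number. Consider the arrays $c_{a,R}\ge0$ which vanish whenever $\nu_a(R)=0$ and satisfy

$$\sum_ac_{a,R}=\sum_a\nu_a(R)\quad\text{for all }R,\qquad\sum_Rc_{a,R}P_Rv=\nu_av\quad\text{for all }a\text{ and }v\in V. \tag{10}$$

They form a compact polytope, which contains the array $(\nu_a(R))$. Take a vertex $c$. It has at most $N'+N\dim V$ positive entries, and every $R$ needs at least one. So at most $N\dim V$ cells $R$ have a positive entry for more than one $a$. The union $S_m$ of these cells satisfies $P(S_m)\le2^{-m}$.

On the history $\omega$ replace $\mu_i$ by $\sum_Rc_{(\omega,i),R}P_R/\Pr(\omega)$, and likewise $\mu_j$. These are probability measures, since $1\in V$. By (10) both equations in (6) are preserved.

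Each of the two new measures is still carried by its old cell of $\mathfrak D_{k_m-1}$. In the first step of round $k_m$ we can therefore put $i$ and $j$ into $\mathcal I$ and round them directly to cells of $\mathfrak D_{k_{m+1}}$. Apart from this they take no part in the rounds $k_m,\dots,k_{m+1}-1$. Each group still has at least $r$ members in every regular cell, so all steps can be carried out. At the beginning of round $k_{m+1}$ the two indices resume their former roles.

*The transformation.* Let $\Omega$ be the compact space of complete histories. As before, (6) gives points $X_i\in\bigcap_kQ_i^k$ which satisfy (1) and whose distributions add up to $nP$. By the Borel–Cantelli lemma there is a Borel set $\Omega_0$ of probability one on which all $X_i$ are defined, satisfy (1), and belong to only finitely many $S_m$.

We claim that $(\omega,i)\mapsto X_i(\omega)$ is injective on $\Omega_0\times\{1,\dots,n\}$. Let $X_i(\omega)=X_j(\omega')=x$. There are arbitrarily large $m$ such that $x\notin S_m$ and the $m$-th pair contains $i$ and $j$. The cell $R\in\mathfrak D_{k_{m+1}}$ containing $x$ then has $c_{a,R}>0$ for only one $a$. Hence $i=j$, and $\omega$ and $\omega'$ agree before round $k_m$. It follows that $\omega=\omega'$.

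By the Lusin–Souslin theorem this map is a Borel isomorphism onto a Borel subset of $\mathfrak X$. It carries the product of $\Pr$ and the uniform distribution on the indices into $P$. Therefore

$$T(X_i(\omega)):=X_{i+1}(\omega)\qquad(\text{indices mod } n)$$

is an exact antithetic transformation of order $n$.

For (9), let $g$ be the component of $f$ orthogonal to $V$, and let $g'$ be its conditional expectation given $\mathfrak D_{k_1-1}$. The sum $\sum g'(X_i)$ is determined before the first recording step, so it satisfies (8). The left side of (9) is thus at most

$$\sqrt{(1+\varepsilon)/n}\,\|g\|_{L^2}+\|g-g'\|_{L^2}.$$

The last term tends to zero as $k_1\to\infty$, uniformly for $f\in\mathfrak F$. ∎

**Remark 1:** The factor $1+\varepsilon$ in (3) cannot be replaced by a number below $1$, whatever the joint distribution. Let $N_Q$ count the $X_i$ in $Q\in\mathfrak D_k$, and put $f=\sum_Q\pm1_Q$. The average of $\operatorname{Var}\sum f(X_i)$ over all choices of signs is

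$$\sum_Q\operatorname{Var}N_Q\ge n-n^2\sum_QP(Q)^2 .$$

This bound tends to $n$ as $k\to\infty$, while $\operatorname{dist}(f,V)\le1$.

A probability measure on a metric space is called *doubling with constant* $D$ if $P(B(x,2s))\le D\,P(B(x,s))$ for all closed balls. For such measures a cell structure can be obtained from local coordinates.

**Proposition 4:** *Let $(\mathfrak X,\rho)$ be compact and connected, let $P$ be doubling with constant $D$, and let $V$ and $\|\cdot\|$ be as above. Let $h>0$ and $a\ge1$. Suppose there are continuous injective maps $\varphi_x:[0,1]^d\to B(x,h)$, $x\in\mathfrak X$, with the following properties.*

**(B1)** *For each half-open dyadic cube $q$ with centre $z$ and side $s$,*
$$B(\varphi_x(z),sh/a)\subset\varphi_x(q)\subset B(\varphi_x(z),ash).$$

**(B2)** *For $v\in V$ we have $|v(x)-v(y)|\le a\|v\|$ if $\rho(x,y)\le2h$. The functions $v\circ\varphi_x$ have continuous first and second partial derivatives bounded by $a\|v\|$.*

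**(B3)** *For each $v\in V$ there is a point $y$ such that, for all $x\in B(y,2h)$, some first partial derivative of $v\circ\varphi_x$ has modulus at least $\|v\|/a$ somewhere.*

*Then $P$ is atomless, and there is a cell structure with constant $A=A(a,d,D)$ whose regular cells satisfy $P(G)\ge\inf_xP(B(x,h))/A$.*

Proof: For small $s$ connectedness gives a point $y$ with $\rho(x,y)=2s$. Then
$$P\{x\}\le DP(B(y,s))\le DP(B(x,3s)\setminus\{x\}).$$
The right side tends to zero with $s$, so $P$ is atomless.

Choose a maximal set of points $x_\alpha$ with mutual distances $>2h$. Partition $\mathfrak X$ into Borel sets $B_\alpha$ with $B(x_\alpha,h)\subset B_\alpha\subset B(x_\alpha,2h)$, and write $\varphi_\alpha:=\varphi_{x_\alpha}$. By (B1) and doubling there is a constant $D_1=D_1(a,D)$ such that $P(\varphi_\alpha(q'))\ge P(\varphi_\alpha(q))/D_1$ whenever $q'$ is a dyadic child of $q$. Let $s_0$ be the largest power of $2$ not exceeding $1/(4a^2d^2D_1)$.

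The regular cells are the sets $\varphi_\alpha(q)$ with $q$ of side $s_0$, and they are subdivided dyadically. The other members of $\mathfrak D_0$ are the remaining parts of the $B_\alpha$. By (B2), $\|v\|=0$ only for constant $v$. Hence $\{v\in V\mid\|v\|\le1\}$ is equicontinuous, and these parts can be subdivided in accordance with (A1). In the regular cells (A1) follows from (B2).

Condition (A2) and the bound for $P(G)$ follow from (B1) and doubling. The intersection graph of the balls $B(x_\alpha,2h)$ is connected, so (B2) gives (A4).

It remains to prove (A3). By (B3) there are $\alpha$ and $j$ such that $w:=v\circ\varphi_\alpha$ satisfies $|\partial_jw|\ge\|v\|/a$ at some point. By (B2), $|\partial_jw|\ge\|v\|/(2a)$ on a whole dyadic cube of side $s_0$. Let $q$ be a dyadic subcube of it, with centre $z$ and side $s$. Put $u(\xi):=\langle\nabla w(z),\xi-z\rangle$. Then

$$|w-w(z)-u|\le ad^2s^2\|v\|/8\quad\text{on } q.$$

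On one child of $q$ we have $u\ge0$, and on one child of this child $u\ge s\|v\|/(8a)$. On the opposite child of $q$ we have $u\le0$. The means of $v$ over the images of these two children of $q$ therefore differ by at least

$$s\|v\|\Big(\frac1{8aD_1}-\frac{ad^2s}4\Big)\ge\frac{s\|v\|}{16aD_1}.$$

One of them differs from the mean over $\varphi_\alpha(q)$ by at least half of this amount. ∎

## 3. Constant Sums of Polynomials

Let $\mathfrak X\subset R^d$ be a convex body, and let $\Pi_t$ be the space of polynomials of degree at most $t$, where $t\ge1$. By John's theorem we may assume, after an affine map, that $\mathfrak X$ lies between the Euclidean balls of radii $1$ and $d$ about the origin. For unit vectors $\xi$ put

$$\ell_\xi(x):=\langle x,\xi\rangle-\min_{y\in\mathfrak X}\langle y,\xi\rangle,\qquad\rho(x,y):=\max_\xi\Big|\sqrt{\ell_\xi(x)}-\sqrt{\ell_\xi(y)}\Big|.$$

This is the Dubiner metric. Its balls are convex, and balls and doubling on $\mathfrak X$ will refer to it. We use two results of Dai and Prymak [6], Th. 2.2 and 2.3.

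- The uniform distribution on $\mathfrak X$ is doubling with constant $4^d$.
- For each $x\in\mathfrak X$ there is a $v_x\in\Pi_t$ with $v_x(x)=1$ and $0\le v_x(y)\le c_1\exp(-c_2\sqrt{t\rho(x,y)})$ on $\mathfrak X$. The constants $c_1,c_2>0$ depend only on $d$.

Define

$$m_t:=\sup\{\max\nolimits_{\mathfrak X}v\mid v\in\Pi_t,\ v\ge0\text{ on }\mathfrak X,\ Pv=1\}.$$

For $d=t=1$ the inequality $n\ge m_t$ is the *mean condition* for complete mixability of Wang and Wang [22].

**Theorem 5:** *Let $P$ be doubling with constant $D$ on the convex body $\mathfrak X$, and let $V=\Pi_t$.*

a) *If random variables $X_1,\dots,X_n$ with distribution $P$ satisfy* (1), *then $n\ge m_t$.*

b) *For every $n\ge C(d,D)\,m_t$ there is an exact antithetic transformation of order $n$.*

c) *For every $n\ge C(d,D,\varepsilon)\,m_t$ the conclusions of Theorems 1 and 3 hold.*

*Moreover, $m_t$ equals $1/\inf_xP(B(x,1/t))$ up to factors depending only on $d$ and $D$.*

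Proof: If $v\ge0$ and $Pv=1$, then (1) gives $v(X_1)\le n$ a.s. Since $P$ has full support, a) follows.

Integrating $v_x$ over the annuli with radii $2^j/t$ and using doubling, we get $Pv_x\le C(d,D)P(B(x,1/t))$. Hence

$$1/\inf_xP(B(x,1/t))\le C(d,D)\,m_t. \tag{11}$$

We shall verify (B1)–(B3) with $h:=1/(24000\,t)$ and $a=a(d)$. Proposition 4 and doubling then give (2) for all $n\ge C(d,D,\varepsilon)/\inf_xP(B(x,1/t))$. With (11) this proves c), and b) follows by taking $\varepsilon=1$. Together with a) it also proves the reverse of (11).

*Local norms.* For $x\in\mathfrak X$, $u\in R^d$ and $v\in\Pi_t$ put

$$|u|_x:=\max_\xi\frac{|\langle u,\xi\rangle|}{\sqrt{\ell_\xi(x)+h^2}},\qquad S:=\max\{|\partial_uv(x)|\mid x\in\mathfrak X,\ |u|_x\le1\},\qquad\|v\|:=hS.$$

If $\rho(x,y)\le4h$, the denominators at $x$ and $y$ differ by at most $4h$, and both are at least $h$. Also $\langle y-z,\xi\rangle=\ell_\xi(y)-\ell_\xi(z)$. It follows that

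$$|u|_y\le5|u|_x,\qquad|y-z|_x\le10\rho(y,z)\qquad\text{for } y,z\in B(x,4h). \tag{12}$$

*A Bernstein inequality.* We show that

$$|\partial_w\partial_uv(x)|\le16\,tS\,|u|_x|w|_x. \tag{13}$$

As in [6] we work along parabolas. Let $|u|_x=|w|_x=1$ and $y(s):=(1-s^2)x+sw$. Since $\ell_\xi(0)\ge1$, for $h\le|s|\le1/2$ we have

$$\ell_\xi(y(s))\ge\tfrac34\ell_\xi(x)+s^2-\tfrac12\big(s^2+\ell_\xi(x)+h^2\big)\ge\tfrac14\ell_\xi(x).$$

For these $s$, therefore, $y(s)\in\mathfrak X$ and $|u|_{y(s)}\le2$. The polynomial $q(s):=\partial_uv(y(s))$ has degree at most $2t$ and is bounded there by $2S$.

Let $M$ be the maximum of $|q|$ on $[-1/2,1/2]$. Bernstein's inequality $|q'(s)|\le2tM/\sqrt{1/4-s^2}$ (cf. [1]) gives $|q'|\le5tM$ on $[-h,h]$. Hence $M\le2S+5thM$, and so $M\le4S$. Now $|q'(0)|\le4tM\le16tS$, which is (13).

*The maps $\varphi_x$.* Put $\beta:=1/(8d)$ and $x':=(1-\beta h^2)x$. Then $\rho(x,x')\le h/2$ and $\ell_\xi(x')\ge\beta(\ell_\xi(x)+h^2)$. Every $y$ with $|y-x'|_x\le\beta h/2$ thus satisfies

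$$\ell_\xi(y)\ge\tfrac\beta2\big(\ell_\xi(x)+h^2\big).$$

Such points belong to $\mathfrak X$, and any two of them satisfy

$$\rho(y,z)\le2\sqrt d\,|y-z|_x. \tag{14}$$

In particular they lie in $B(x,h)$. By Auerbach's lemma there is a basis $u_1,\dots,u_d$ with $|u_j|_x=1$ and $\max_j|c_j|\le|\sum c_ju_j|_x$ for all $c\in R^d$. With $\tau:=\beta/d$ define

$$\varphi_x(c):=x'+\tau h\sum_j\big(c_j-\tfrac12\big)u_j,\qquad c\in[0,1]^d .$$

For $a$ large in terms of $d$, the first inclusion in (B1) follows from (12) and the second from (14).

If $\rho(x,y)\le2h$, integration along the segment and (12) give $|v(x)-v(y)|\le100\|v\|$. By (12) and (13), the first and second partial derivatives of $v\circ\varphi_x$ are bounded by $5\tau\|v\|$ and $400\tau^2th\|v\|$, respectively. This proves (B2).

For (B3) choose $y$ and $u$ with $|u|_y=1$ and $|\partial_uv(y)|=S$. Let $x\in B(y,2h)$, so that $x'\in B(y,3h)$. By (12) and (13),

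$$|\partial_uv(x')-\partial_uv(y)|\le16tS\cdot5\cdot150h=S/2 .$$

Since $|u|_x\le5$, some basis vector satisfies $|\partial_{u_j}v(x')|\ge S/(10d)$. Hence $|\partial_j(v\circ\varphi_x)|\ge\tau\|v\|/(10d)$ at the centre of the cube. ∎

**Example 1:** By Theorem 5 the least order of an exact antithetic transformation for $\Pi_t$ can be read off, up to constant factors, from the measures of balls.

a) For the beta distribution with parameters $p,q>0$ on $[0,1]$, and for $s\le1$,
$$P(B(x,s))\asymp s(\sqrt x+s)^{2p-1}(\sqrt{1-x}+s)^{2q-1}.$$
So $P$ is doubling, and the least order grows like $t^{\max(1,2p,2q)}$. For the uniform distribution it grows like $t^2$.

b) For the uniform distribution on any convex body, all $n\ge C(d)t^{2d}$ are possible. Indeed, $B(x,1/t)$ contains the image of $\mathfrak X$ under the homothety with centre $x$ and ratio $1/(2dt^2)$. For a fixed polytope the exponent is sharp, since $B(x,1/t)$ has Euclidean diameter $O(t^{-2})$ at a vertex.

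On a manifold without boundary only a Bernstein inequality in the supremum norm is needed.

**Theorem 6:** *Let $\mathfrak X$ be a compact connected smooth Riemannian manifold of dimension $d\ge1$ without boundary. Let $P$ be doubling with constant $D$ for the geodesic distance. Let $V\subset C^2(\mathfrak X)$ be a finite-dimensional space containing the constants such that, for some $t\ge1$,*

$$\|\nabla^2v\|_\infty\le t\,\|\nabla v\|_\infty\quad\text{for all } v\in V. \tag{15}$$

*Then the conclusions of Theorems 1 and 3 hold for all $n\ge C(\mathfrak X,D,\varepsilon)/\inf_xP(B(x,1/t))$.*

Proof: Put $h:=c_0/t$, where $c_0\le1/4$ is small in terms of $\mathfrak X$, and let $\|v\|:=h\|\nabla v\|_\infty$. With an orthonormal basis $(e_j)$ of the tangent space at $x$ define
$$\varphi_x(c):=\exp_x\Big(\frac hd\sum_j\big(c_j-\tfrac12\big)e_j\Big).$$
On small balls the exponential maps are uniformly bi-Lipschitz and have uniformly bounded second derivatives. Together with (15) this gives (B1) and (B2), with $a$ depending only on $\mathfrak X$.

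Let $y$ maximize $|\nabla v|$. By (15), $|\nabla v|\ge\|\nabla v\|_\infty/2$ on $B(y,2h)$. Hence (B3) holds at the centre of the cube. Proposition 4 and doubling give (2). ∎

On the sphere $S^d$ a polynomial of degree at most $t$ restricts to a trigonometric polynomial of degree at most $t$ on every great circle. Bernstein's inequality, applied to the derivative of this restriction, gives (15). From Theorem 6 and Example 1a) we obtain the following corollary.

**Corollary 7:** a) *There is an absolute constant $C$ such that for all $t\ge1$ and $n\ge Ct^2$ there is a Lebesgue measure preserving map $T$ of $[0,1]$ which satisfies, for almost all $x$, $T^nx=x$ and*

$$\frac1n\sum_{i=1}^n(T^ix)^k=\frac1{k+1},\qquad k=1,\dots,t.$$

b) *For all $t\ge1$ and $n\ge C(d)t^d$ the sphere $S^d$ is, up to a null set, a disjoint union of spherical $t$-designs with $n$ points each. These designs are the orbits of a measure preserving Borel map.*

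The orders $t^2$ and $t^d$ cannot be improved, by Theorem 5a) and by the lower bound for a single spherical design [7].
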